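# The Regularizer Is Free: Zeroth-Order Composite Optimization at the Average Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Without a regularizer, the number of function values needed to minimize a smooth convex function can be bounded through the trace of its Hessian. With a general non-separable regularizer or constraint, the known linearly convergent zeroth-order (ZO) proximal methods pay instead for the dimension $d$ times the largest eigenvalue, which can be $d$ times larger. We show that this loss is avoidable for every convex regularizer.

Let $\bar\kappa$ be the condition number formed with the average Hessian eigenvalue in place of the largest one. Our method, Zeroth-order Annealed Gradient Tracking (ZAGT), reaches accuracy $\epsilon$ with $O(d\bar\kappa\log\frac1\epsilon)$ values of the smooth part. Its accelerated version needs $\tilde O(d\sqrt{\bar\kappa})$ values. For $\bar\kappa\le d^2$, this matches, up to logarithms, the lower bound for problems with no regularizer at all. The method replaces the proximal step by the mean of a slowly cooled Gibbs distribution of the regularizer, and draws its directions from the covariance of that distribution. The analysis rests on the thin-shell theorem for log-concave measures.

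## 1 Introduction

We study the composite problem

$$
\min_{x\in\mathbb R^d}\ F(x)=f(x)+\psi(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x), \tag{1}
$$

in which $f$ is smooth and convex, and $\psi$ is a known convex function that may be non-smooth or encode a constraint. The loss is accessible only through a stochastic zeroth-order oracle (SZO), which returns one value $f_i(x)$. One value of $f$ thus costs $n$ queries.

Di et al. (2024) isolated a difficulty that $\psi$ creates for ZO methods. A random directional estimate has variance of order $d\|\nabla f(x)\|^2$, and $\nabla f$ need not vanish at the solution of (1). They call this the *coordinate-wise variance* and reduce it by tracking the gradient with a running average. Their method ZPDVR has a stated complexity of $O(d(n+\kappa)\log\frac1\epsilon)$. Here $\kappa=L/\mu$, the components are $L$-smooth, and the objective is $\mu$-strongly convex. Acceleration has since improved this to $\tilde O(d(n+\sqrt{n\kappa}))$ (Zhang & Tang, 2026b).

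Each of these bounds is exactly $d$ times a first-order bound. In total query count, they therefore gain nothing over computing full gradients by finite differences. The situation is different when $\psi=0$. If

$$
\operatorname{tr}\nabla^2 f(x)\le T\quad\text{for all }x, \tag{2}
$$

then random search needs only $O(\frac T\mu\log\frac1\epsilon)$ values of $f$ (Yue et al., 2023; Akiyama, 2026). In other words, $\kappa$ is replaced by the *average condition number*

$$
\bar\kappa=\max\Big\{1,\frac{T}{d\mu}\Big\},
$$

which is at most $\kappa$ and can be as small as $\kappa/d$. Bounds of this kind are a leading explanation for the success of ZO methods in high dimension (Malladi et al., 2023).

Does a regularizer destroy this advantage? For the standard proximal step it does, even with a perfect control variate (Proposition 3.1). We prove that for the problem itself it does not.

**Table 1.** SZO query complexity for strongly convex problems, with logarithmic factors omitted. The last column takes $n=1$, $\kappa=d$ and $\bar\kappa=O(1)$.

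| Method | Regularizer | Queries | Example |
|---|---|---|---|
| Random search (Yue et al., 2023; Akiyama, 2026) | none | $nd\bar\kappa$ | $d$ |
| SEGA (Hanzely et al., 2018) | any | $nd\kappa$ | $d^2$ |
| ZPDVR (Di et al., 2024), ZIVR (Zhang & Tang, 2026a) | any | $d(n+\kappa)$ | $d^2$ |
| ZO-AIVR (Zhang & Tang, 2026b) | any | $d(n+\sqrt{n\kappa})$ | $d^{3/2}$ |
| **ZAGT** (Corollary 4.6) | any | $nd\bar\kappa$ | $d$ |
| **Accelerated ZAGT** (Theorem 4.7) | any | $nd\sqrt{\bar\kappa}$ | $d$ |
| Lower bound for $n=1$ (from Dorn et al., 2026) | none | $d\min\{d,\sqrt{\bar\kappa}\}$ | $d$ |

Our contributions are the following.

- For every convex $\psi$, ZAGT solves (1) with $O(d\bar\kappa\log\frac1\epsilon)$ values of $f$, using two per iteration. This is the rate of unconstrained random search, with no extra logarithm.
- Its accelerated version uses $\tilde O(d\sqrt{\bar\kappa})$ values. Without strong convexity it uses $\tilde O(d+\sqrt{dTR^2/\epsilon})$, where $R$ bounds the initial distance to a solution. For $n=1$, both bounds are optimal up to logarithms whenever they are at most $d^2$.

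These are results about queries. Computations that involve only $\psi$ are not charged. They reduce to linear algebra and polynomially many log-concave samples (Proposition 4.9), which is much more work than a proximal step.

**Notation.** The function $f$ is convex, twice continuously differentiable, and satisfies (2) with $T>0$. The function $\psi$ is proper, closed and, unless stated otherwise, $\mu$-strongly convex. If the strong convexity lies in $f$, we move $\frac\mu2\|x\|^2$ from $f$ to $\psi$, which preserves (2). We assume that $\operatorname{dom}\psi$ has interior, since otherwise we can work in its affine hull. We are given $x_0\in\operatorname{dom}\psi$ and $R>0$ with $\|x_0-x^*\|\le R$, where $x^*$ minimizes $F$.

Norms are Euclidean or operator norms, and $\Delta$ is the Laplacian. The vectors $\theta$ and $\zeta$ are uniform on the unit sphere and in the unit ball, respectively. The symbol $\tilde O$ hides logarithms of the problem parameters and of $1/\epsilon$.

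## 2 Related Work

**Zeroth-order variance reduction.** Gradient tracking from random sketches was introduced by Hanzely et al. (2018) to handle non-separable regularizers, and accelerated by Hanzely et al. (2020). Di et al. (2024) and Zhang & Tang (2026a,b) combine control variates of this kind with component sampling. Coordinate descent benefits from coordinate-wise smoothness when $\psi$ is separable (Nesterov, 2012; Richtárik & Takáč, 2014), and Chorobura & Necoara (2024) treat non-separable terms by smoothing. We know of no earlier method with rate $d\bar\kappa$ or $d\sqrt{\bar\kappa}$ for general $\psi$.

**Dimension dependence.** For $\psi=0$, Yue et al. (2023) prove trace-dependent rates for quadratics, including an accelerated rate that uses finer spectral information than $d\sqrt{\bar\kappa}$. Akiyama (2026) shows that a pointwise bound on the trace norm suffices for random search. Dorn et al. (2026) prove the lower bounds for randomized algorithms that we use.

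**Gibbs distributions in optimization.** Cooling a log-concave density is the basis of the annealing method of Kalai & Vempala (2006). The means of these densities form the central path of the entropic barrier (Bubeck & Eldan, 2015; Abernethy & Hazan, 2016). Probing in the local ellipsoid of a barrier comes from bandit optimization (Abernethy et al., 2008). At zero temperature and without sketching, our update becomes the mirror descent scheme studied by Bach (2015).

Laddha et al. (2020) related third derivatives of the entropic barrier to isoperimetry. We use a bound of the same nature that follows from the thin-shell theorem (Klartag & Lehec, 2025; Chen & Klartag, 2026). Our outer acceleration is the Catalyst scheme (Lin et al., 2015; Frostig et al., 2015).

## 3 Methodology

We first explain why isotropic directions fail, and then describe ZAGT. All proofs are in Appendix B.

### 3.1 Isotropic Gradient Estimates and the Proximal Step

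The goal of a gradient tracker $h$ is to approach $\nabla f(x^*)$. Suppose that we are handed this limit, and run

$$
x_{k+1}=\operatorname{prox}_{\eta\psi}\Big(x_k-\eta\big[h+u_ku_k^\top(\nabla f(x_k)-h)\big]\Big),\qquad h=\nabla f(x^*),\quad u_k\sim\mathcal N(0,I). \tag{3}
$$

The estimate has no variance at $x^*$. The rate is nevertheless governed by $\kappa$.

**Proposition 3.1.** For every $d\ge28$ there are a strongly convex quadratic $f$ with $\kappa=d$ and $\bar\kappa<2$, a closed convex cone with indicator $\psi$, and a feasible point $x_0$ with $\|x_0-x^*\|^2=2$, such that for every step size $\eta>0$, iteration (3) satisfies

$$
\mathbb E\|x_k-x^*\|^2\ge(1-32/d^2)^{2k}.
$$

In this example, almost all the noise falls in directions of low curvature, where it would be harmless if $\psi$ were zero. The projection converts it into a systematic push along the one direction of high curvature.

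### 3.2 Gradient Tracking in the Geometry of the Regularizer

To control this push, we smooth the map from $h$ to $x$ and adapt the noise to it. Restrict $\psi$ to the closed ball $\mathcal B$ of radius $R$ around $x_0$. For $h\in\mathbb R^d$ and an inverse temperature $\beta>0$, define

$$
\pi_{h,\beta}(x)\ \propto\ \exp\big(-\beta[\psi(x)+\langle h,x\rangle]\big)\,\mathbf 1_{\mathcal B}(x). \tag{4}
$$

Let $m=m(h,\beta)$ and $\Sigma=\Sigma(h,\beta)$ be its mean and covariance. If $h=\nabla f(x^*)$, the mode of (4) is $x^*$, and $m\to x^*$ as $\beta\to\infty$. Our task is therefore to track the gradient while increasing $\beta$.

Choose a square matrix $B$ with $\Sigma\preceq BB^\top\preceq2\Sigma$, for example $B=\Sigma^{1/2}$. We measure the tracking error along $u=B\theta$:

$$
\hat s=\beta\Big(\frac{f(m+vu)-f(m)}{v}-\langle h,u\rangle\Big). \tag{5}
$$

If $|\hat s|$ exceeds a random threshold, we correct $h$. Otherwise we cool.

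> **Algorithm 1: ZAGT**
>
> **Input:** regularizer $\psi$ with modulus $\mu$, center $x_0$, radius $R$, accuracy $\epsilon$, smoothing constant $v$.
>
> 1. Set $c=\frac1{400\bar\kappa}$, $\gamma=\frac{c}{16d}$ and $K=\big\lceil\frac3\gamma\ln\big(64\max\{1,TR^2/\epsilon\}\big)\big\rceil$.
> 2. Set $\beta=d/(TR^2)$. Let $h$ be the coordinate forward-difference gradient of $f$ at $x_0$, with spacing $R/(2\sqrt d)$.
> 3. Repeat until $K$ cooling steps have been made:
>    - Compute $m$ and $B$. Draw $\theta$ and $\omega\sim U[0,1]$ independently, and compute $\hat s$ by (5).
>    - Set $\sigma=\operatorname{sign}(\hat s)$ if $|\hat s|>8\omega$, and $\sigma=0$ otherwise.
>    - *Correction:* if $\sigma\ne0$, set $h\leftarrow h+\frac{c\sigma}{\beta}B^{-\top}\theta$.
>    - *Cooling:* if $\sigma=0$, set $\beta\leftarrow(1+\gamma)\beta$.
>
> **Output:** $m(h,\beta)$.

We analyze the *idealized* algorithm, in which $\hat s$ is replaced by its limit as $v\to0$:

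$$
s=\langle a,\theta\rangle,\qquad a=\beta B^\top(\nabla f(m)-h).
$$

Conditionally on the current $(h,\beta,B)$, write

$$
b=\mathbb E|s|,\qquad q=\mathbb P(\sigma=0),\qquad p=\mathbb P(|\langle a,\zeta\rangle|<8),
$$

and let $(h^+,\beta^+)$ be the next state. On average, the correction is a running average of gradients, as in SEGA and ZPDVR.

**Lemma 3.2.** In the idealized algorithm, $1-b/8\le q\le p$ and

$$
\mathbb E[\sigma\theta]=\frac{p}{8d}\,a,\qquad \mathbb E[\sigma s]\ge b-2,\qquad \mathbb E[h^+-h]=2\gamma p\,(\nabla f(m)-h).
$$

After initialization, the oracle affects the state only through $\sigma\in\{-1,0,1\}$. The finite-difference error can therefore be removed by a coupling.

**Lemma 3.3.** If the actual and idealized iterations start from the same state and use the same randomness, they produce different next states with probability at most $d\bar\kappa v/4$.

### 3.3 Acceleration

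Adding $\frac\ell2\|x-y\|^2$ to $\psi$, with $\ell=\mu\bar\kappa\ge T/d$, gives a problem whose average condition number is $1$. ZAGT solves such a problem with $\tilde O(d)$ values of $f$, about the price of one gradient. We use it inside an accelerated proximal point method.

> **Algorithm 2: Accelerated ZAGT**
>
> 1. Set $\ell=\mu\bar\kappa$, $\alpha=(1+\bar\kappa)^{-1/2}$, $\Lambda=\ln(3+4\mu\bar\kappa^2R^2/\epsilon)$, $J=1+\lceil2\Lambda/\alpha\rceil$ and $x_{-1}=x_0$.
> 2. For $j=0,\dots,J-1$:
>    - Set $R_j=(1-\alpha/4)^jR$ and $y_j=x_j+\frac{1-\alpha}{1+\alpha}(x_j-x_{j-1})$.
>    - Let $x_{j+1}$ be the output of Algorithm 1 with regularizer $\psi+\frac\ell2\|\cdot-y_j\|^2$, modulus $\ell$, center $x_j$, radius $3R_j/\alpha$ and accuracy $\ell\alpha^2R_j^2/(960J)$.
>
> **Output:** $x_J$.

## 4 Convergence Analysis

Through Theorem 4.5 we consider the idealized Algorithm 1, and $x^*$ denotes the minimizer of $F$ over $\mathcal B$. These results do not require $\mathcal B$ to contain the global minimizer. Our Lyapunov function is

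$$
\Psi(h,\beta)=\beta\big[f(m)-f(x^*)-\langle h,m-x^*\rangle\big]+d,\qquad m=m(h,\beta). \tag{6}
$$

It contains neither $\|m-x^*\|^2$ nor $\|h-\nabla f(x^*)\|^2$, the terms through which $L$ enters earlier analyses. It still controls the objective.

**Lemma 4.1.** At every state, $0\le\beta\,(F(m)-F(x^*))\le\Psi$. At the initial state, $\Psi\le2d$.

It remains to show that $\Psi$ grows at most linearly while $\beta$ grows geometrically. We bound the effects of the two kinds of step separately.

**Lemma 4.2 (Correction).**

$$
\mathbb E\,\Psi(h^+,\beta)-\Psi\ \le\ -2\gamma p\,(\Psi-d)-\tfrac38cb+\tfrac{21}{20}c .
$$

This is the main step. Because $m$ is nonlinear in $h$, noise in $h$ moves $m$ systematically, as in Proposition 3.1. The push is now governed by a vector $\mathbb E[\|Y\|^2Y]$, where $Y$ is centered, log-concave and nearly isotropic. The thin-shell theorem bounds its length by $O(\sqrt d)$, which is exactly what the descent can absorb. The elementary bound $O(d)$ would force $c=O(d^{-1/2})$ in our proof.

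**Lemma 4.3 (Cooling).**

$$
\Psi(h,(1+\gamma)\beta)-\Psi\ \le\ \gamma(\Psi-d)+\tfrac18cb+\tfrac1{20}c .
$$

Together, these lemmas show that $\Psi$ decreases in expectation whenever cooling is unlikely.

**Corollary 4.4.** $\ \mathbb E\,\Psi(h^+,\beta^+)\le\Psi+c\,(2q-\tfrac12)$.

**Theorem 4.5.** The idealized Algorithm 1 stops after at most $5K$ iterations in expectation. Its output $x$ satisfies $\mathbb E[F(x)]-\min_{\mathcal B}F\le\epsilon$.

To obtain a fixed query budget, we halt after $N_{\max}$ iterations in total and return $x_0$ if the algorithm has not finished. The proofs specify $N_{\max}$ and $v$.

**Corollary 4.6.** For every $\psi$, Algorithm 1 with accuracy $\epsilon/30$ returns $x$ with $F(x)-F(x^*)\le\epsilon$ with probability at least $9/10$. Its number of SZO queries is

$$
O\Big(n\Big(d+\frac T\mu\Big)\log\Big(2+\frac{TR^2}{\epsilon}\Big)\Big).
$$

**Theorem 4.7.** For every $\psi$, Algorithm 2 returns $x$ with $F(x)-F(x^*)\le\epsilon$ with probability at least $9/10$. Its number of SZO queries is

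$$
O\Big(n\Big(d+\sqrt{\frac{dT}{\mu}}\Big)\,\Lambda\,\log(2d\bar\kappa\Lambda)\Big),\qquad \Lambda=\ln\Big(3+\frac{4\mu\bar\kappa^2R^2}{\epsilon}\Big).
$$

The lower bounds below apply to all randomized algorithms with a fixed query budget and success probability at least $2/3$.

**Corollary 4.8 (Optimality).** Let $n=1$ and $d\ge2$.

1. Suppose $1\le T/(d\mu)\le d^2$ and $\epsilon\le\mu R^2/32$. Minimizing $\mu$-strongly convex functions $f$ that satisfy (2) requires $\Omega(d\sqrt{\bar\kappa})$ queries, even when $\psi=0$. For every convex $\psi$, $\tilde O(d\sqrt{\bar\kappa})$ queries suffice.
2. Suppose $f$ and $\psi$ are only assumed convex, and $TR^2/\epsilon\le d^3$. The worst-case query complexity over all $\psi$ is $\tilde\Theta(d+\sqrt{dTR^2/\epsilon})$.

Finally, the algorithms do not need exact moments.

**Proposition 4.9.** Corollary 4.6 and Theorem 4.7 remain true, with success probability $4/5$, when each mean and covariance is estimated from $\operatorname{poly}(d,\bar\kappa,N_{\max})$ independent samples of (4).

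Sampling from (4) uses no SZO queries. Under standard regularity conditions, log-concave densities can be sampled in polynomial time to small total variation error (Lovász & Vempala, 2007).

## 5 Examples

We compare the guarantees on two families of problems. We have not run numerical experiments.

**A few large eigenvalues.** Suppose that at each point the Hessian has $O(1)$ eigenvalues of order $d\mu$, and that all others are of order $\mu$. The eigenvectors may be unknown and may vary with the point. Under any convex constraint, ZAGT uses $O(d\log\frac1\epsilon)$ values of $f$. The best earlier bound in Table 1 is of order $d^{3/2}$, and iteration (3) can need $\Omega(d^2\log\frac1\epsilon)$ steps to reach mean-square error $\epsilon$.

**Regularized logistic regression.** Let $f_i(x)=\log(1+\exp(-y_i\langle z_i,x\rangle))$ with $\|z_i\|\le1$ and $y_i=\pm1$. Let $\psi$ be $\frac\mu2\|x\|^2$ plus a total variation, overlapping group or nuclear norm penalty. We can take $T=L=1/4$. Theorem 4.7 gives $\tilde O(nd+n\sqrt{d\kappa})$ queries, against $\tilde O(nd+d\sqrt{n\kappa})$ for ZO-AIVR. The second term improves by a factor $\sqrt{d/n}$. There is no gain when $n\ge d$, where component sampling remains preferable.

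## 6 Conclusion

Under a bound on the Hessian trace, a known convex regularizer does not increase the query complexity of strongly convex ZO optimization by more than logarithmic factors, in the range $\bar\kappa\le d^2$. The dependence on $dL$ in existing composite methods can be removed by adapting the search directions to the regularizer.

Two questions remain open. We do not know whether the same rates are attainable with $O(1)$ proximal steps per query. We also do not determine the optimal dependence on $n$, for which the best bound is now the smaller of $nd\sqrt{\bar\kappa}$ and $d(n+\sqrt{n\kappa})$ among the methods of Table 1.

## Appendix A. Useful Lemmas

We use Prékopa's theorem that marginals and convolutions preserve log-concavity, together with the next two published results.

**Lemma A.1 (Brascamp & Lieb, 1976).** If $U:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is $\lambda$-strongly convex and its domain has interior, then the density proportional to $e^{-U}$ has covariance at most $I/\lambda$.

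**Lemma A.2 (Thin shell; Chen & Klartag, 2026, Theorem 1.1).** If $X\in\mathbb R^d$ is log-concave with mean zero and identity covariance, then $\operatorname{Var}\|X\|^2\le8d$.

Klartag & Lehec (2025) first proved this with an unspecified universal constant. Their version would change only our numerical constants.

**Lemma A.3.** Let $Y\in\mathbb R^d$ have a log-concave density with bounded support, mean zero and covariance $C\preceq I$. Let $\Phi(\delta)=\log\mathbb E e^{\langle\delta,Y\rangle}$. For $\|\delta\|<1/8$,

$$
\|\nabla^2\Phi(\delta)-C\|\le8\|\delta\|,\qquad \nabla^2\Phi(\delta)\preceq2I,\qquad \|\nabla\Delta\Phi(\delta)\|\le8\sqrt d .
$$

*Proof.* Reweight the law of $Y$ by $e^{\langle\delta,y\rangle}$, normalize, and subtract the mean. This gives a centered log-concave vector $W$. Its covariance is $H=\nabla^2\Phi(\delta)$, and its third moments are the third derivatives of $\Phi$ at $\delta$.

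Suppose $H\preceq2I$. For unit vectors $e$ and $w$, Cauchy–Schwarz and Lemma A.2 in dimension one give

$$
\big|\mathbb E[\langle e,W\rangle^2\langle w,W\rangle]\big|\le\sqrt8\,(e^\top He)\,(w^\top Hw)^{1/2}\le8 .
$$

So along any ray from the origin, $\nabla^2\Phi$ changes at rate at most $8$ while its norm is at most $2$. Its norm starts at no more than $1$, and so cannot reach $2$ at distance less than $1/8$. This proves the first two claims.

Next, let $G\sim\mathcal N(0,2I-H)$ be independent of $W$. Lemma A.2 applies to $(W+G)/\sqrt2$, so $\operatorname{Var}\|W+G\|^2\le32d$. The conditional expectation of $\|W+G\|^2$ given $W$ is $\|W\|^2$ plus a constant. Hence $\operatorname{Var}\|W\|^2\le32d$. For every unit vector $e$,

$$
\langle e,\nabla\Delta\Phi(\delta)\rangle=\operatorname{Cov}\big(\|W\|^2,\langle e,W\rangle\big)\le\sqrt{32d\cdot2}=8\sqrt d.\qquad\square
$$

The next lemma is standard in the analysis of annealing (see Kalai & Vempala, 2006).

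**Lemma A.4.** Let $U$ be proper, closed and convex, with a bounded domain that has interior. Let $\pi_\beta\propto e^{-\beta U}$.

1. For every $z\in\operatorname{dom}U$, we have $\mathbb E_{\pi_\beta}U\le U(z)+d/\beta$.
2. If $\gamma>0$ and $\gamma^2d\le1$, then $\mathbb E_{\pi_\beta}\big(\pi_{(1+\gamma)\beta}/\pi_\beta-1\big)^2\le2\gamma^2d$.

*Proof.* Normalize so that $z=0$ and $U(0)=0$. With $Z(\beta)=\int e^{-\beta U}$,

$$
\beta^dZ(\beta)=\int e^{-\beta U(y/\beta)}\,dy .
$$

By convexity, $\beta U(y/\beta)$ is nonincreasing in $\beta$. The logarithmic derivative of the left side, which is $d/\beta-\mathbb E_{\pi_\beta}U$, is therefore nonnegative. This is the first claim.

The function $\beta U(y/\beta)$ is also jointly convex in $(y,\beta)$. Hence $\beta^dZ(\beta)$ is log-concave, and

$$
\mathbb E_{\pi_\beta}\Big(\frac{\pi_{(1+\gamma)\beta}}{\pi_\beta}\Big)^2=\frac{Z(\beta)Z((1+2\gamma)\beta)}{Z((1+\gamma)\beta)^2}\le\Big(\frac{(1+\gamma)^2}{1+2\gamma}\Big)^d\le e^{\gamma^2d}\le1+2\gamma^2d.\qquad\square
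$$

**Lemma A.5.**

1. If $G$ is $\lambda$-Lipschitz on the unit ball, then $\mathbb E[G(\theta)\theta]=\frac1d\mathbb E\nabla G(\zeta)$ and $\operatorname{Var}G(\theta)\le2\lambda^2/d$.
2. If $G$ is $C^2$, then $\mathbb EG(\rho\theta)-G(0)=\frac1d\int_0^\rho t\,\mathbb E[\Delta G(t\zeta)]\,dt$.
3. For every vector $a$, we have $\|a\|\le\frac43\sqrt d\;\mathbb E|\langle a,\theta\rangle|$.

*Proof.* The identity in part 1 is the divergence theorem. For $d\ge2$, the variance bound follows from the Poincaré inequality on the sphere, whose constant is $1/(d-1)$. For $d=1$ it is immediate.

For part 2, the divergence theorem gives $\frac{d}{dt}\mathbb EG(t\theta)=\frac td\,\mathbb E[\Delta G(t\zeta)]$.

For part 3, a standard Gaussian vector $u$ satisfies $\frac34\le\mathbb E|u_1|=\mathbb E\|u\|\cdot\mathbb E|\theta_1|\le\sqrt d\,\mathbb E|\theta_1|$. $\square$

## Appendix B. Missing Proofs

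### Proof of Proposition 3.1

Write $x=(z,w)$, with $z=(z_1,\bar z)\in\mathbb R\times\mathbb R^{d-2}$ and $w\in\mathbb R$. Let $L=d\mu$ and

$$
f(x)=\tfrac L2z_1^2+\tfrac\mu2(\|\bar z\|^2+w^2).
$$

Let $\psi$ be the indicator of $\mathcal C\times\mathbb R$, where $\mathcal C=\{z:\|\bar z\|\le z_1\}$. Then $T=(2d-1)\mu$, $x^*=0$ and $\nabla f(x^*)=0$. Start from $z_1=w=1$ and $\bar z=0$.

*Case $\eta<32/(dL)$.* The coordinate $w$ is unaffected by the projection, so its mean after $k$ steps is $(1-\eta\mu)^k\ge(1-32/d^2)^k$. Jensen's inequality gives the claim.

*Case $\eta\ge32/(dL)$.* Let $G=\nabla f(x)$, and let $\xi=(\xi_1,\bar\xi)$ be the first $d-1$ coordinates of $-\eta uu^\top G$. Projection onto a closed convex cone satisfies

$$
\|z^+\|^2=\|z+\xi\|^2-\operatorname{dist}^2(z+\xi,\mathcal C).
$$

The point $z+\frac12(\|\bar\xi\|,\bar\xi)$ lies in $\mathcal C$. The squared distance is therefore at most

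$$
\big(\xi_1-\tfrac12\|\bar\xi\|\big)^2+\tfrac14\|\bar\xi\|^2\le2\xi_1^2+\tfrac34\|\bar\xi\|^2 .
$$

Hence $\|z^+\|^2\ge\|z\|^2+2\langle z,\xi\rangle+\frac14\|\bar\xi\|^2-\xi_1^2$.

Since $\mathbb E\xi_j^2=\eta^2(\|G\|^2+2G_j^2)$ and $d\ge28$, the last two terms have total expectation at least

$$
\eta^2\|G\|^2\Big(\frac{d-2}4-3\Big)\ge\frac{\eta^2d\|G\|^2}{8}.
$$

Also $\|G\|^2\ge L^2z_1^2\ge L^2\|z\|^2/2$ and $\mathbb E\langle z,\xi\rangle\ge-\eta L\|z\|^2$. Thus

$$
\mathbb E\|z^+\|^2\ge\big(1-2\eta L+\eta^2dL^2/16\big)\|z\|^2\ge\|z\|^2 .
$$

So $\mathbb E\|x_k\|^2\ge1$ for all $k$. $\square$

### Notation for one iteration

Fix $(h,\beta,B)$. Let $Y=B^{-1}(X-m)$ with $X\sim\pi_{h,\beta}$. This vector is centered and log-concave, has bounded support, and its covariance satisfies $\frac12I\preceq C\preceq I$. Let $\Phi$ be as in Lemma A.3. Define

$$
g(y)=\beta\big[f(m+By)-f(m)-\langle\nabla f(m),By\rangle\big],\qquad \tau=2d\bar\kappa .
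$$

Lemma A.1 gives $BB^\top\preceq\frac{2}{\beta\mu}I$. Therefore

$$
\operatorname{tr}\nabla^2g=\beta\operatorname{tr}(BB^\top\nabla^2f)\le2T/\mu\le\tau .
$$

The function $g$ is convex, hence $\tau$-smooth, and it attains its minimum $0$ at the origin. It follows that

$$
0\le g(y)\le\tfrac\tau2\|y\|^2,\qquad\|\nabla g(y)\|\le\tau\|y\|,\qquad\|\nabla g(y)\|^2\le2\tau g(y). \tag{7}
$$

By the definitions of $\Psi$, $a$ and $g$, for every $y$,

$$
\beta\big[f(m+By)-f(x^*)-\langle h,m+By-x^*\rangle\big]=\Psi-d+\langle a,y\rangle+g(y). \tag{8}
$$

### Proof of Lemma 3.2

We have $\mathbb E[\sigma\mid\theta]=\varphi(s)$, where $\varphi(s)=\max\{-1,\min\{1,s/8\}\}$. Apply Lemma A.5(1) to $G(z)=\varphi(\langle a,z\rangle)$ to get $\mathbb E[\sigma\theta]=\frac p{8d}a$. Multiplying by $\frac c\beta B^{-\top}$ and using $c=16d\gamma$ gives the formula for $\mathbb E[h^+-h]$.

Next, $s\varphi(s)=\min\{s^2/8,|s|\}\ge|s|-2$, so $\mathbb E[\sigma s]\ge b-2$.

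Finally, $q=\mathbb E(1-|s|/8)_+$ lies between $1-b/8$ and $\mathbb P(|s|<8)$. The latter is at most $p$, because $\zeta$ is distributed as $\theta$ times an independent radius in $[0,1]$. $\square$

### Proof of Lemma 3.3

For later use, allow the finite difference in (5) to be based at $m+By$ instead of $m$. Then

$$
\hat s-s=\frac{g(y+v\theta)-g(y)}{v},
$$

and (7) gives $|\hat s-s|\le\tau(\|y\|+v)$. The two decisions differ only if $8\omega$ or $-8\omega$ lies between $s$ and $\hat s$. This has probability at most

$$
\tau(\|y\|+v)/8. \tag{9}
$$

Taking $y=0$ proves the lemma. $\square$

### Proof of Lemma 4.1

Let $U=\psi+\langle h,\cdot\rangle$, restricted to $\mathcal B$. Jensen's inequality and Lemma A.4(1) give $U(m)\le U(x^*)+d/\beta$. Hence

$$
\beta(F(m)-F(x^*))=\Psi-d+\beta(U(m)-U(x^*))\le\Psi .
$$

The left side is nonnegative because $m\in\mathcal B$.

Since $f$ is $T$-smooth, the initial tracker satisfies $\|h-\nabla f(x_0)\|\le TR/4$. On $\mathcal B$, the function $f(x)-f(x_0)-\langle\nabla f(x_0),x-x_0\rangle$ takes values in $[0,TR^2/2]$. So initially the bracket in (6) is at most $TR^2/2+2R\cdot TR/4=TR^2$. With $\beta=d/(TR^2)$, this gives $\Psi\le2d$. $\square$

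### Proof of Lemma 4.2

Let $\delta=-c\sigma\theta$, so that $\beta(h^+-h)=-B^{-\top}\delta$. Replacing $h$ by $h^+$ reweights the law of $Y$ by $e^{\langle\delta,y\rangle}$. Thus $m(h^+,\beta)=m+B\nabla\Phi(\delta)$. Define

$$
r(\delta)=\langle a,\nabla\Phi(\delta)-C\delta\rangle,\qquad Q(\delta)=g(\nabla\Phi(\delta)).
$$

Both functions vanish at $0$. Using (8) with $y=\nabla\Phi(\delta)$ gives the exact identity

$$
\Psi(h^+,\beta)-\Psi=\underbrace{-\beta\langle h^+-h,m-x^*\rangle}_{A_1}+\underbrace{\langle a,C\delta\rangle}_{A_2}+\underbrace{r(\delta)}_{A_3}+\underbrace{Q(\delta)}_{A_4}+\underbrace{\langle\delta,\nabla\Phi(\delta)\rangle}_{A_5}.
$$

Since $c\le1/400$, Lemma A.3 applies on the ball of radius $c$.

**Term $A_1$.** By Lemma 3.2 and the convexity of $f$,

$$
\mathbb EA_1=-2\gamma p\,\beta\langle\nabla f(m)-h,m-x^*\rangle\le-2\gamma p\,(\Psi-d).
$$

**Term $A_2$.** By Lemma 3.2 and $C\succeq\frac12I$,

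$$
\mathbb EA_2=-\frac{cp}{8d}\,a^\top Ca\le-\frac c2\cdot\frac{p\|a\|^2}{8d}=-\frac c2\,\mathbb E[\sigma s]\le c-\frac{cb}2 .
$$

**Term $A_3$.** On the ball of radius $c$, Lemma A.3 gives $|\Delta r|\le8\sqrt d\,\|a\|$ and $\|\nabla r\|\le8c\|a\|$. By parts 2 and 1 of Lemma A.5,

$$
|\mathbb E\,r(c\theta)|\le\frac{4c^2\|a\|}{\sqrt d},\qquad\sqrt{\operatorname{Var}r(c\theta)}\le\frac{8\sqrt2\,c^2\|a\|}{\sqrt d}.
$$

Hence $\mathbb E|r(c\theta)|\le16c^2\|a\|/\sqrt d$. Although $\sigma$ depends on $\theta$, we always have $|r(\delta)|\le|r(c\theta)|+|r(-c\theta)|$. Lemma A.5(3) now gives

$$
\mathbb EA_3\le\frac{32c^2\|a\|}{\sqrt d}\le43c^2b\le\frac{cb}8 .
$$

**Term $A_4$.** On the same ball, the chain rule, Lemma A.3 and (7) give

$$
\Delta Q=\operatorname{tr}\big(\nabla^2\Phi\,\nabla^2g\,\nabla^2\Phi\big)+\langle\nabla g,\nabla\Delta\Phi\rangle\le4\tau+8\sqrt{2\tau d\,Q},
$$

where the derivatives of $g$ are evaluated at $\nabla\Phi$. Let $\bar Q=\max_{0\le\rho\le c}\mathbb EQ(\rho\theta)$, which is finite. For $t\le c$, the law of $t\zeta$ is a mixture of uniform laws on spheres of radius at most $c$. Hence $\mathbb E\sqrt{Q(t\zeta)}\le\sqrt{\bar Q}$. Lemma A.5(2) yields

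$$
\bar Q\le\frac{c^2}{2d}\Big(4\tau+8\sqrt{2\tau d\,\bar Q}\Big)=4c^2\bar\kappa+8c^2\sqrt{\bar\kappa\bar Q}\le8c^2\bar\kappa+4c^2\bar Q .
$$

So $\bar Q\le9c^2\bar\kappa$. Since $Q\ge0$, we have $Q(\delta)\le Q(c\theta)+Q(-c\theta)$, and therefore $\mathbb EA_4\le18c^2\bar\kappa$.

**Term $A_5$.** Since $\nabla\Phi(0)=0$ and $\nabla^2\Phi\preceq2I$ on the ball, $A_5\le2c^2$.

Thus $\mathbb E[A_4+A_5]\le20c^2\bar\kappa=c/20$. Adding the five bounds proves the lemma. $\square$

### Proof of Lemma 4.3

Write $m(h,(1+\gamma)\beta)=m+By$. For a unit vector $e$, Cauchy–Schwarz, $C\preceq I$ and Lemma A.4(2) give

$$
\langle e,y\rangle=\mathbb E_{\pi_{h,\beta}}\Big[\langle e,Y\rangle\Big(\frac{\pi_{h,(1+\gamma)\beta}}{\pi_{h,\beta}}-1\Big)\Big]\le\gamma\sqrt{2d}.
$$

So $\|y\|\le\gamma\sqrt{2d}$. By (8),

$$
\Psi(h,(1+\gamma)\beta)-\Psi=\gamma(\Psi-d)+(1+\gamma)\big(\langle a,y\rangle+g(y)\big).
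$$

Using Lemma A.5(3), (7) and $\gamma\le1/6400$, we obtain

$$
(1+\gamma)\langle a,y\rangle\le(1+\gamma)\tfrac{4\sqrt2}3\,\gamma db\le2\gamma db=\frac{cb}8,
$$

$$
(1+\gamma)g(y)\le2\tau\gamma^2d=\frac{c^2\bar\kappa}{64}\le\frac c{20}.\qquad\square
$$

### Proof of Corollary 4.4

When $\sigma=0$ we have $h^+=h$. The expected increment of $\Psi$ is therefore the increment in Lemma 4.2 plus $q$ times the increment in Lemma 4.3. It is at most

$$
-\gamma(2p-q)(\Psi-d)-\tfrac14cb+\tfrac{11}{10}c .
$$

Since $0\le2p-q\le2$ and $\Psi\ge0$, the first term is at most $2\gamma d=c/8$. Lemma 3.2 gives $b\ge8(1-q)$. The total is at most

$$
c\big(\tfrac18+\tfrac{11}{10}-2+2q\big)\le c\big(2q-\tfrac12\big).\qquad\square
$$

### Proof of Theorem 4.5

Let $\Psi_t$ be the Lyapunov function after $t$ iterations, and let $N$ be the time of the $K$th cooling step. At each iteration, $q$ is the conditional probability of cooling. Summing Corollary 4.4 up to time $t\wedge N$ and using Lemma 4.1 gives

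$$
\mathbb E\Psi_{t\wedge N}+\tfrac c2\,\mathbb E[t\wedge N]\le2d+2cK .
$$

Since $\Psi\ge0$, monotone convergence gives $\mathbb EN\le4d/c+4K$. This is at most $5K$, because $K\ge3/\gamma=48d/c$. Fatou's lemma then gives $\mathbb E\Psi_N\le2d+2cK=d(2+32\gamma K)$.

The final inverse temperature is deterministic and equals $d(1+\gamma)^K/(TR^2)$. By Lemma 4.1,

$$
\mathbb E F(x)-F(x^*)\le TR^2\,\frac{2+32\gamma K}{(1+\gamma)^K}\le\frac{64\,TR^2}{(1+\gamma)^{K/2}}\le64\,TR^2e^{-\gamma K/3}\le\epsilon . \tag{10}
$$

The second inequality uses $(1+\gamma)^{K/2}\ge1+\gamma K/2$. $\square$

### Proof of Corollary 4.6

Take $N_{\max}=150K$ and $v=1/(8N_{\max}d\bar\kappa)$. By Theorem 4.5 and Markov's inequality, the idealized run has error above $\epsilon$ with probability at most $1/30$. It also exceeds $N_{\max}$ iterations with probability at most $1/30$.

By Lemma 3.3, the actual run departs from the idealized one within $N_{\max}$ iterations with probability at most $1/32$. The total failure probability is below $1/10$. The number of queries is at most $n(d+1+2N_{\max})$. $\square$

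### Proof of Theorem 4.7

Normalize so that the global minimizer is $x^*=0$ and $F(0)=0$. Let

$$
M(y)=\min_x\Big\{F(x)+\tfrac\ell2\|x-y\|^2\Big\},
$$

and let $P(y)$ be the minimizing point. We use the standard properties of this Moreau envelope. It is $\ell$-smooth and strongly convex with modulus $\ell\mu/(\ell+\mu)=\alpha^2\ell$, and its minimum is $M(0)=0$. The map $P(y)=y-\nabla M(y)/\ell$ is nonexpansive and fixes $0$. Define

$$
w_j=x_j-(1-\alpha)x_{j-1},\qquad \mathcal E_j=M(x_j)+\tfrac\ell2\|w_j\|^2 .
$$

Note that $(1+\alpha)y_j=x_j+w_j$.

**An exact step.** Put $z=(1-\alpha)x_j$ and $G(x)=M(x)+\frac\ell2\|x-z\|^2$, so that $\mathcal E_{j+1}=G(x_{j+1})$. Smoothness and strong convexity of $M$ at $y_j$ give

$$
G(P(y_j))\le M(z)+\tfrac{\ell(1-\alpha^2)}2\|y_j-z\|^2 .
$$

Strong convexity also gives $M(z)\le(1-\alpha)\big[M(x_j)-\frac{\alpha^3\ell}2\|x_j\|^2\big]$. Moreover,

$$
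(1+\alpha)^2\|y_j-z\|^2=\|w_j+\alpha^2x_j\|^2\le(1+\alpha)\big(\|w_j\|^2+\alpha^3\|x_j\|^2\big).
$$

Combining the three inequalities gives $G(P(y_j))\le(1-\alpha)\mathcal E_j$. The function $G$ is nonnegative and $2\ell$-smooth, so $\sqrt G$ is $\sqrt\ell$-Lipschitz. Hence

$$
\sqrt{\mathcal E_{j+1}}\le(1-\alpha/2)\sqrt{\mathcal E_j}+\sqrt\ell\,\|x_{j+1}-P(y_j)\|. \tag{11}
$$

**Inexact steps.** Consider first the idealized calls. Every output lies in $\operatorname{dom}\psi$, so Theorem 4.5 applies to each call, whatever happened earlier. Say that call $j$ succeeds if its error over its own ball is at most $\epsilon_j=\ell\alpha^2R_j^2/32$. By Markov's inequality and a union bound, all $J$ calls succeed with probability at least $29/30$.

On this event we prove by induction that $\mathcal E_j\le\ell R_j^2$. Initially, $\mathcal E_0\le\frac\ell2(1+\alpha^2)R^2\le\ell R^2$. If the bound holds at $j$, then

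$$
\|x_j\|\le\sqrt2R_j/\alpha,\qquad\|w_j\|\le\sqrt2R_j,\qquad\|P(y_j)\|\le\|y_j\|\le\sqrt2R_j/\alpha .
$$

So $P(y_j)$ lies in the ball of call $j$. By strong convexity, success implies $\|x_{j+1}-P(y_j)\|\le\alpha R_j/4$. Now (11) gives $\mathcal E_{j+1}\le\ell R_{j+1}^2$.

On the same event,

$$
F(x_{j+1})\le M(y_j)+\epsilon_j\le2\ell R_j^2/\alpha^2\le4\mu\bar\kappa^2R^2e^{-\alpha j/2}.
$$

For $j=J-1$ this is at most $\epsilon$.

**Queries.** Each call has average condition number $1$. The ratio $TR^2/\epsilon$ in its first line equals

$$
\frac{8640\,JT}{\ell\alpha^4}\le\frac{8640\,Jd}{\alpha^4}.
$$

All calls therefore use the same $K=O(d\log(2d\bar\kappa\Lambda))$.

Set $N_{\max}=150JK$ and $v=1/(8N_{\max}d)$. As before, exceeding the budget has probability at most $1/30$, and departing from the idealized run has probability at most $1/32$. The number of queries is $O(nJK)$, with $J=O(\sqrt{\bar\kappa}\,\Lambda)$. $\square$

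### Proof of Corollary 4.8

We use the following result of Dorn et al. (2026, Theorem 2.1 and Corollary 2.4). If $\epsilon\le LR^2/32$, then minimizing $L$-smooth convex quadratics with a minimizer in the ball of radius $R$ requires at least

$$
\frac d{4096}\min\big\{d,\sqrt{LR^2/\epsilon}\big\}
$$

values. On the $\mu$-strongly convex subclass, the same bound holds with $\sqrt{L/\mu}$ included in the minimum. With $L=T/d$, all these quadratics satisfy (2). This result and Theorem 4.7 prove part 1.

For the upper bound in part 2, add $\frac\mu2\|x-x_0\|^2$ to $\psi$, with $\mu=\epsilon/R^2$. The new minimizer is still within distance $R$ of $x_0$. An $\epsilon/2$-solution of the new problem is an $\epsilon$-solution of the original one. Now apply Theorem 4.7.

The quoted result gives the lower bound in part 2 when $TR^2/\epsilon\ge32d$. For the remaining range, it suffices to show that $d-2$ queries are never enough.

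Let $\psi$ be the indicator of the ball of radius $R$ around $0$, and let $f(x)=t\langle G,x\rangle$ with $G\sim\mathcal N(0,I)$. After $d-2$ queries, choose a unit vector $e$ orthogonal to all query points and to the output. Conditionally on the algorithm's seed and the answers, $\langle G,e\rangle$ is standard Gaussian. With probability at least $1/2$, both $|\langle G,e\rangle|\ge1/4$ and $\|G\|\le2\sqrt d$. The error is then at least

$$
tR\Big(\|G\|-\sqrt{\|G\|^2-\langle G,e\rangle^2}\Big)\ge\frac{tR\,\langle G,e\rangle^2}{2\|G\|}\ge\frac{tR}{64\sqrt d}.
$$

This exceeds $\epsilon$ for large $t$. $\square$

### Proof of Proposition 4.9

We use fresh independent samples for each of three estimates, with a sample size $S\ge d\bar\kappa$.

**Covariance.** Set $BB^\top=\frac32\hat\Sigma$, where

$$
\hat\Sigma=\frac1{2S}\sum_{i=1}^S(X_i-X_i')(X_i-X_i')^\top .
$$

Lemma A.2 applies to $W=\Sigma^{-1/2}(X_i-X_i')/\sqrt2$ and gives $\mathbb E\|W\|^4\le9d^2$. Hence

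$$
\mathbb E\|\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I\|_F^2\le9d^2/S .
$$

So $\Sigma\preceq BB^\top\preceq2\Sigma$, except with probability $81d^2/S$. Let the idealized run use the same $B$ when this holds, and $\Sigma^{1/2}$ otherwise.

**Query point.** An empirical mean of $S$ samples has the form $m+By$, with $\mathbb Ey=0$ and $\mathbb E\|y\|^2\le d/S$. By (9), using it in (5) adds at most $\frac\tau8\sqrt{d/S}$ to the probability that the two runs disagree in one iteration.

**Output.** Let both runs return the same empirical mean $\hat x=m+By$. With $U$ as in the proof of Lemma 4.1, convexity and Lemma A.4(1) give $\mathbb EU(\hat x)\le U(x^*)+d/\beta$. By (7) and (8), conditionally on the final state,

$$
\beta\,\mathbb E[F(\hat x)-F(x^*)]\le\Psi+\frac{\tau d}{2S}\le\Psi+d .
$$

This changes $2+32\gamma K$ to $3+32\gamma K$ in (10), and the remaining inequalities there still hold. So Theorem 4.5 holds for this output, which also lies in $\operatorname{dom}\psi$.

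Finally, choose $S$ so that $N_{\max}\big(81d^2/S+\frac\tau8\sqrt{d/S}\big)\le1/10$. A value polynomial in $d$, $\bar\kappa$ and $N_{\max}$ suffices, and the failure probability increases by at most $1/10$. $\square$
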